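# Sum Capacity of the Many-User Gaussian MAC with Bufferless Energy Harvesters and an Uninformed Decoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sum capacity $C_K$ of a Gaussian multiple access channel (GMAC) with $K$ energy harvesting nodes that cannot store energy. The harvests are i.i.d. over nodes and slots, with finite positive mean. Each node sees its own harvest causally and the decoder sees none. With infinite buffers, or with an informed decoder, the sum capacity grows as $\frac12\log K$. We show that when both are absent, the growth is set by the lower tail of the harvest. If the harvest is zero with positive probability, $C_K$ is bounded in $K$. Otherwise we find $C_K$ up to $o(1)$ as $K\to\infty$; for exponential harvests it grows as $\frac14\log K$. For on-off harvests we find $C_K$ for all $K$ and all SNR, to within a constant that depends only on the off probability. Finally, for bounded harvests with an atom at zero, showing all harvests causally to all encoders gives sum capacity $\frac12\log\log K+O(1)$.

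**Keywords:** Energy harvesting, Gaussian multiple access channel, sum capacity, Shannon strategies.

## I. Introduction

A sensor without energy storage is cheap, and such sensors are meant to be deployed in large numbers. Each of them has a peak power constraint that changes randomly from slot to slot, and a central node cannot be expected to track all these constraints. A basic question is whether the central node still gains from the energy collected by additional sensors.

Rajesh, Deekshith and Sharma [1] studied the bufferless GMAC. For an uninformed decoder they gave an achievable region, and for two nodes they compared its sum rate numerically with the informed and the infinite buffer cases. In this paper we make that comparison for many nodes. Let the harvests be i.i.d. over nodes and slots, with mean $P\in(0,\infty)$ and probability $q$ of being zero. Let $\sigma^2$ be the noise variance. We prove the following.

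1. If $q>0$, then $C_K\le\frac12\log(1+P/\sigma^2)+\frac12\log(1/q)+c$ for all $K$, with $c$ absolute. Any number of bufferless nodes thus exceeds one node with an infinite buffer by at most a constant depending on $q$.
2. For on-off harvests, an explicit formula gives $C_K$ for all $K$ and SNR, within a constant depending only on $q$. At high SNR it suffices, up to such a constant, to let order $\log\log\mathrm{SNR}$ nodes transmit.
3. If $q=0$, then $C_K=\frac12\log\Gamma_K+o(1)$ as $K\to\infty$, where $\Gamma_K$ is an explicit supremum over one real variable.
4. If the harvest is bounded, $q>0$, and every encoder knows all harvests causally, then the sum capacity is $\frac12\log\log K+O(1)$.

We now review earlier work. With infinite buffers the sum capacity is $\frac12\log(1+KP/\sigma^2)$ [2]. Ozel and Ulukus applied Shannon strategies [3] to the bufferless channel with one user [6] and two users [7]. Jafar [4] showed that these strategies achieve the sum capacity of a MAC with independent causal states. His formula is our starting point, but it is an optimization over $K$ distributions on functions. He also bounded the value of decoder side information by its entropy, which here is at least linear in $K$. When the state is common to the encoders, block Markov coding can improve on Shannon strategies [5].

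The closest work is that of Inan, Shaviv and Özgür [8], whose nodes have batteries large enough to hold any one harvest. They come within 1.77 bits of the infinite buffer sum capacity when the decoder is informed. For an uninformed decoder their gap is $2.85+K$ bits, or 3.85 bits if all nodes have the same harvest and battery size. They suggest that independent harvests may be harmful. Our converses show that without buffers this is so, and that the loss can be unbounded.

Limits caused by unknown multiplicative states are familiar from noncoherent Gaussian fading [9], [10], where the output is Gaussian given the inputs. Here it is not. The nodes can place the effect of the unknown harvests on a lattice, so that it has large variance but small entropy. The converses must cover all such choices.

Section II gives the model and two lemmas. Section III treats harvests that can vanish and Section IV those that cannot. Section V considers encoders that know all harvests. Section VI concludes. The longer proofs are in the appendices.

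## II. Model and notation

Node $i\in\{1,\dots,K\}$ harvests energy $Y_k(i)$ in slot $k$. The $Y_k(i)$ are i.i.d. copies of $Y\ge0$. We write
$$A=\sqrt Y,\qquad P=\mathbf E[Y]\in(0,\infty),\qquad q=\Pr(Y=0).$$
The input $X_k(i)$ is a function of the message $M_i$ and of $Y_1(i),\dots,Y_k(i)$, and satisfies $X_k(i)^2\le Y_k(i)$. The decoder sees only
$$W_k=\sum_iX_k(i)+N_k,$$
where the $N_k$ are i.i.d. $\mathcal N(0,\sigma^2)$. The messages are independent and uniform, and $C_K$ is the sum capacity under average error probability. Logarithms are natural. The letter $c$ denotes an absolute constant that may change from line to line. CSIT and CSIR mean knowledge of the harvests at the encoders and at the decoder.

As in [4, Theorem 5],
$$C_K=\sup I(U;W),\qquad W=\sum_iX_i+N,\quad X_i=g_i(U_i,Y_i).\tag{1}$$
Here $U=(U_1,\dots,U_K)$ has independent components and is independent of the harvests, and $|g_i(u,y)|\le\sqrt y$. Achievability is the MAC coding theorem. For the converse, put $U_k(i)=(M_i,Y^{k-1}(i))$. Then $I(M;W_k|W^{k-1})\le I(U_k,N^{k-1};W_k)=I(U_k;W_k)$.

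By an *input system* we mean any independent pairs $(U_i,X_i)$, where the $X_i$ are real with finite variance. Its output is $W=\sum X_i+N$.

We will split inputs at a level $B$. Let $X_i'=X_i1\{|X_i|>B\}$ and $X_i''=X_i-X_i'$. Write $N=N'+N''$ with independent Gaussian parts, and let $W',W''$ be the corresponding outputs. Put $\tilde U_i=(U_i,X_i')$. Since $I(U;W''|W')\le I(\tilde U,N';W'')$,
$$I(U;W)\le I(U;W')+I(\tilde U;W'').\tag{2}$$
The pairs $(\tilde U_i,X_i'')$ again form an input system.

The next two lemmas control the two terms uniformly in $K$. They are proved in Appendix A.

***Lemma 1:*** There is an absolute constant $c_0$ with the following property. Suppose that in an input system each $X_i$, given $U_i$, lies in an interval of length $b$. Put $V=\sum_i\mathbf E\,\mathrm{Var}(X_i|U_i)$. Then
$$0\le\tfrac12\log\big(2\pi e(\sigma^2+V)\big)-h(W|U)\le c_0b^2/\sigma^2.$$

***Lemma 2:*** Suppose that in an input system $\mathbf E[X_i^2|U_i]\le P$, and that $X_i=0$ or $|X_i|>B$ almost surely, where $B^2\ge4P$. Then
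$$I(U;W)\le c\Big(\frac P{B^2}+\frac P{B\sigma}\Big)^{1/3}.$$

We also record one consequence of the entropy power inequality. Let $S_1,\dots,S_m$ be Bernoulli($p$) and $T_1,\dots,T_m$ uniform on $[-x,x]$, all independent. With $n_S=\sum S_i$,
$$h\Big(\sum_iS_iT_i+N\,\Big|\,S\Big)\ge\tfrac12\mathbf E\log(2\pi e\sigma^2+4x^2n_S),\qquad \mathbf E\log(1+n_S)\ge\log\big((m+1)p\big).\tag{3}$$
The second bound follows from Jensen's inequality and $\mathbf E[1/(1+n_S)]\le1/((m+1)p)$. Take $m=K$ and $S_i=1\{Y_i\ge x^2\}$ for a small fixed $x$. Then (3) shows that with CSIR the sum capacity is $\frac12\log K+O(1)$, as it is with infinite buffers.

## III. Harvests that can vanish

### A. Saturation of the sum capacity

***Theorem 1:*** If $q>0$, then for every $K$,
$$C_K\le\tfrac12\log(1+P/\sigma^2)+\tfrac12\log(1/q)+c.$$

*Proof:* We use only that $\Pr(X_i=0|U_i)\ge q$ and $\mathbf E[X_i^2|U_i]\le P$.

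Add independent noise $\hat N\sim\mathcal N(0,P)$ to the output. This lowers $I(U;W)$ by at most
$$h(W+\hat N|U)-h(W|U)\le I(\hat N;\hat N+N)=\tfrac12\log(1+P/\sigma^2).$$
Apply (2) to the noisier channel, with $B=2\sqrt P$ and with the noise split into two parts of variance $\sigma_1^2\ge P/2$ each. Lemma 2 gives $I(U;W')\le c$.

Given $\tilde U_i$, the variable $X_i''$ is zero with probability at least $q$. By the Cauchy–Schwarz inequality, $\mathrm{Var}(X_i''|\tilde U_i)\ge q\,\mathbf E[(X_i'')^2|\tilde U_i]$. Hence $\mathrm{Var}\,W''\le(\sigma_1^2+V)/q$, with $V$ as in Lemma 1. That lemma, with $b=2B$, gives $I(\tilde U;W'')\le\frac12\log(1/q)+32c_0$. $\blacksquare$

The proof also covers memory and partial CSIR. Suppose that the decoder gets a sequence $V^n(i)$ about node $i$, and that the pairs $(Y^n(i),V^n(i))$ are independent over $i$ and independent of the messages and noise. Suppose also that, given $(Y^{k-1}(i),V^n(i))$, the harvest $Y_k(i)$ has mean at most $P$ and vanishes with probability at least $q$. Appending $V^n(i)$ to $U_k(i)$ in the converse of (1) gives the same bound. In particular, the sum capacity stays bounded if the decoder sees on-off harvests through binary symmetric channels with any fixed crossover probability in $(0,1)$.

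### B. On-off harvests

Let $Y=a^2$ with probability $p=1-q$ and $Y=0$ otherwise, where $0<q<1$. Put
$$L=\tfrac12\log(1+a^2/\sigma^2),\qquad H_q=-q\log q-p\log p,$$
$$R(m)=(1-q^m)L-mH_q+\tfrac12\log(1+m).$$

***Theorem 2:*** For on-off harvests there is a constant $c(q)$ such that, for all $K$, $a$ and $\sigma$,
$$\Big|C_K-\max_{m\in\{0,\dots,K\}}R(m)\Big|\le c(q).$$

*Proof:* Take $\sigma=1$. If $a\le1$, both terms are bounded, the first by Theorem 1. So let $a\ge1$.

Let $m$ nodes send $S_iT_i$, where $S_i=1\{Y_i>0\}$ and $T_i$ is uniform on $[-a,a]$. The other nodes stay silent. Then $h(W|T)\le h(N)+mH_q$. By (3),
$$h(W)\ge(1-q^m)\log a+\tfrac12\log\big((m+1)p\big).$$
Since $L\le\log a+\frac12\log2$, the lower bound follows. The converse is in Appendix B. $\blacksquare$

*Example 1:* Let $L\to\infty$ and $m^*=\log L/\log(1/q)$. Then
$$R(m^*+u)=L-m^*H_q+\tfrac12\log(1+m^*)-q^u-uH_q+\tfrac12\log\Big(1+\frac u{1+m^*}\Big).$$
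The sum of the last three terms is bounded above, and it is bounded for $u\in[0,1]$. Hence
$$\sup_KC_K=L-\frac{H_q}{\log(1/q)}\log L+\tfrac12\log\log L+O(1),$$
and $\lceil m^*\rceil$ nodes attain this. For $q=\frac12$ the value is $L-\log L+\frac12\log\log L+O(1)$.

In contrast, suppose that all nodes share one on-off process, as in Example 2 of [1]. The same inputs with $m=K$ then have $h(W|T)\le h(N)+H_q$ and achieve $\frac p2\log K-O(1)$. So the saturation is due to the independence of the harvests.

## IV. Harvests that do not vanish

Suppose that a node aims at amplitude $x$ and falls short when its harvest is too small. Define
$$\mu(x)=\mathbf E\min(A,x),\qquad v(x)=\mathrm{Var}\min(A,x),\qquad \Gamma_K=\sup_{x>0}\frac{K\mu(x)^2}{\sigma^2+Kv(x)}.$$

***Theorem 3:*** Fix $\sigma^2$ and a harvest distribution with finite mean and $q=0$. As $K\to\infty$, we have $\Gamma_K\to\infty$ and
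$$C_K=\tfrac12\log\Gamma_K+o(1).$$

*Proof:* Let $a_0=\operatorname{ess\,inf}A$. The function $v$ is nondecreasing, because clipping is 1-Lipschitz. Unless $A$ is constant, $v(x)>0$ for $x>a_0$. In that case, for each $\delta>0$, the ratio defining $\Gamma_K$ is bounded uniformly in $K$ on $x\ge a_0+\delta$.

*Achievability.* If $a_0>0$, it follows that $\Gamma_K\sim Ka_0^2/\sigma^2$. This also holds when $A$ is constant. Let $X_i=U_i$ be i.i.d., with a bounded density on $[-a_0,a_0]$ and variance $(1-\epsilon)a_0^2$. By the entropic central limit theorem [12], the entropy of $K^{-1/2}\sum X_i$ tends to that of the Gaussian with the same variance. Thus $C_K\ge\frac12\log((1-\epsilon)\Gamma_K)-o(1)$ for every small $\epsilon>0$.

If $a_0=0$, then $\mu(x)/x\to1$ and $v(x)/x^2\to0$ as $x\to0$, because $q=0$. So $\Gamma_K\to\infty$, and near maximizers $x_K$ tend to zero. Let the $U_i$ be uniform signs and $X_i=U_i\min(\sqrt{Y_i},x)$. Apply Lemma 1 to $h(W|U)$, and with constant auxiliaries to $h(W)$. This gives
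$$I(U;W)\ge\tfrac12\log\Big(1+\frac{K\mu(x)^2}{\sigma^2+Kv(x)}\Big)-\frac{4c_0x^2}{\sigma^2}.$$
Now take $x=x_K$.

*Converse.* Call $X$ *admissible* if $|X|$ is stochastically dominated by $A$, so that we may couple them with $|X|\le A$. Every admissible $X$ satisfies
$$(\mathbf EX)^2\le\Gamma_K(\sigma^2/K+\mathrm{Var}\,X).\tag{4}$$
To see this, assume by symmetry that $\mathbf EX>0$. If $\mathbf EX<\mathbf EA$, choose $x$ with $\mu(x)=\mathbf EX$. Since $|X-x|\ge|\min(A,x)-x|$ and the means agree, $\mathrm{Var}\,X\ge v(x)$. If $\mathbf EX=\mathbf EA$, then $X=A$ and we let $x\to\infty$.

Fix $\theta\in(0,1)$ and apply (2) with $\mathrm{Var}\,N'=\theta\sigma^2$. By Lemma 2 there is a $B$, not depending on $K$, for which $I(U;W')\le\theta$. Conditioning on $|X|\le B$ preserves admissibility. It therefore remains to treat input systems with noise variance $\sigma_1^2=(1-\theta)\sigma^2$ in which each $X_i$, given $U_i$, is admissible and bounded by $B$.

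We first sharpen (4) so that mainly the small fluctuations of $X$ count. Fix $\delta,\epsilon\in(0,1)$. Let $X$ be admissible and bounded by $B$, with mean $\bar x$ and variance $s$. Put
$$\mathcal G=\{|X-\bar x|\le\delta\},\qquad w=\Pr(\mathcal G)\,\mathrm{Var}(X|\mathcal G).$$
We claim that for large $K$, uniformly in $X$,
$$\bar x^2\le(1+\epsilon)\Gamma_K(\sigma^2/K+w+2\epsilon s).\tag{5}$$

Let $\eta=\delta\sqrt\epsilon/2$ and $\bar x_{\mathcal G}=\mathbf E[X|\mathcal G]$. There is an $s_0>0$ such that $s\le s_0$ implies
$$\Pr(\mathcal G^c)\le s/\delta^2\le\tfrac12,\qquad|\bar x_{\mathcal G}-\bar x|\le2s/\delta\le\eta,\qquad|\bar x|\le a_0+\eta.$$
The last bound holds because $|\bar x|>a_0+\eta$ forces $s\ge\frac14\eta^2\Pr(A\le a_0+\eta/2)>0$.

If $s>s_0$, then $\bar x^2\le B^2s/s_0$, and (5) holds for large $K$. If $s\le s_0$, let $X^*$ equal $X$ on $\mathcal G$, and equal the point of $[-a_0,a_0]$ nearest to $\bar x_{\mathcal G}$ on $\mathcal G^c$. Then $X^*$ is admissible, and
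$$\mathrm{Var}\,X^*\le\mathbf E(X^*-\bar x_{\mathcal G})^2\le w+4\eta^2s/\delta^2=w+\epsilon s.$$
Also $|\mathbf EX^*-\bar x|\le2Bs/\delta^2$, so
$$\bar x^2\le(1+\epsilon)(\mathbf EX^*)^2+(1+1/\epsilon)\,4B^2s^2/\delta^4.$$
The last term is at most $\epsilon\Gamma_Ks$ for large $K$. Applying (4) to $X^*$ proves (5).

Now apply (5) to each $X_i$ given $U_i$. Let $V$ and $V_\delta$ be the sums over $i$ of the expectations of $s$ and $w$. For large $K$,
$$\mathrm{Var}\,W\le\sigma^2+V+\sum_i\mathbf E\big[\mathbf E[X_i|U_i]^2\big]\le(1+2\epsilon)\Gamma_K(\sigma^2+V_\delta+3\epsilon V).$$
Put $\mathcal P=e^{2h(W|U)}/(2\pi e)$. Lemma 1 with $b=2B$ gives $V\le e^{8c_0B^2/\sigma_1^2}\mathcal P$.

Next enlarge each $U_i$ by revealing whether $\mathcal G$ occurred and, if it did not, the value of $X_i$. This cannot increase $h(W|U)$. Lemma 1 with $b=2\delta$ then gives $\sigma_1^2+V_\delta\le e^{8c_0\delta^2/\sigma_1^2}\mathcal P$. Therefore
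$$e^{2I(U;W)}\le\frac{\mathrm{Var}\,W}{\mathcal P}\le(1+2\epsilon)\Gamma_K\Big(\frac{e^{8c_0\delta^2/\sigma_1^2}}{1-\theta}+3\epsilon\,e^{8c_0B^2/\sigma_1^2}\Big).$$
Let $K\to\infty$, and then let $\epsilon$, $\delta$ and $\theta$ tend to zero in this order. $\blacksquare$

*Example 2:* Suppose that $\Pr(Y\le y)\sim\lambda y^\alpha$ as $y\to0$, with $\alpha,\lambda>0$. Then $\mu(x)\sim x$ and $v(x)\sim bx^{2\alpha+2}$, where $b=\lambda/((\alpha+1)(2\alpha+1))$. Maximizing over $x$ gives
$$C_K=\frac\alpha{2(\alpha+1)}\log\frac K{\sigma^2}+\frac12\log\frac\alpha{\alpha+1}-\frac{\log(\alpha b)}{2(\alpha+1)}+o(1).$$
For an exponential harvest with mean $P$ this is
$$C_K=\tfrac14\log\frac{3KP}{2\sigma^2}+o(1),$$
which is asymptotically half the infinite buffer sum capacity. If instead $y_0=\operatorname{ess\,inf}Y>0$, then $C_K=\frac12\log(Ky_0/\sigma^2)+o(1)$. Energy above the guaranteed level is then asymptotically useless.

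## V. Full CSIT and no CSIR

We now let $X_k(i)$ depend on $M_i$ and on the harvests of all nodes up to slot $k$. This is the case of perfect CSIT and no CSIR in [1, Section V]. Denote the sum capacity by $C_K^*$. The converse of (1) no longer applies, because the encoders can jointly describe past harvests to the decoder.

***Theorem 4:*** Fix $\sigma^2$ and a bounded harvest distribution with positive mean. As $K\to\infty$,
$$C_K^*\le\tfrac12\log(1+\Gamma_K)+\tfrac12\log\log K+O(1).$$
If also $q>0$, then $C_K^*=\frac12\log\log K+O(1)$, and Shannon strategies achieve this rate.

*Proof:* Take $\sigma=1$ and $A\le B$. If $q>0$, the Cauchy–Schwarz inequality gives $\Gamma_K\le(1-q)/q$. It therefore suffices to prove the upper bound and to achieve $\frac12\log\log K-O(1)$.

*Achievability.* Choose $x>0$ with $\Pr(A\ge x)>0$ and put $S_i=1\{Y_i\ge x^2\}$. The first $m=\lfloor\frac14\log_2K\rfloor$ nodes send $S_iT_i$, with $T_i$ uniform on $[-x,x]$. Let $J<K^{1/4}$ be the integer with binary digits $S_1,\dots,S_m$.

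If at least $K^{3/4}$ of the other nodes have $S_i=1$, they send equal shares of $Jx\sqrt K$. Otherwise they stay silent, which happens with probability $O(1/K)$. Let $\tilde J$ consist of $J$ and the indicator of this failure. Rounding $W/(x\sqrt K)$ recovers $J$ with error probability $O(1/K)$, so $H(\tilde J|W)=O(1)$. By (3),
$$I(T;W)\ge I(T;W|\tilde J)-H(\tilde J|W)\ge\tfrac12\log m-O(1).$$

*Converse.* Fix a code of length $n$, and let $Y_k$ be the vector of harvests in slot $k$. Put
$$s_k(i)^2=\mathrm{Var}(X_k(i)|Y^k)\le Y_k(i),\qquad\nu_k=\sum_is_k(i)^2.$$
Give the decoder $G=(G_1,\dots,G_n)$, where $G_k=(\lfloor\mathbf E[W_k|Y^k]\rfloor,\lfloor\nu_k\rfloor)$. This sequence is independent of the messages, and each $G_k$ takes $O(K^2)$ values. With $Q_k=(Y^{k-1},G)$,
$$I(M;W^n)\le\sum_k\big[h(W_k|G_k)-h(W_k|M,Q_k)\big],\qquad h(W_k|G_k)\le\tfrac12\mathbf E\log(1+\nu_k)+O(1).\tag{6}$$

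We first control how much $G$ changes the law of the harvests. Let $\rho_k$ be the density of the law of $Y_k$ given $Q_k$ with respect to its prior. Put $\Lambda_k=\lceil\log^+\rho_k(Y_k)\rceil$ and $I_k=I(Y_k;Q_k)$. Then $\mathbf E\Lambda_k\le I_k+2$ and $H(\Lambda_k)\le\mathbf E\Lambda_k+1$. Given $Q=(Q_k,\Lambda_k)$, the law of $Y_k$ has density at most $e^{\kappa_k}$ with respect to the prior, where $\kappa_k=\Lambda_k-\log\Pr(\Lambda_k|Q_k)$. Since $\sum_kI_k=I(Y^n;G)$,
$$\frac1n\sum_k\mathbf E\kappa_k\le\frac2nH(G)+5=O(\log K).\tag{7}$$

Fix $k$. Let $Y'$ be a conditionally independent copy of $Y_k$ given $Q$. Let $W'$ be the output produced by the same messages and past harvests, with $Y'$ in place of $Y_k$ and with fresh noise. If $f(\cdot|M,Q)$ is the conditional density of $W_k$, Jensen's inequality gives
$$h(W_k|M,Q_k)\ge h(W_k|M,Q)\ge-\mathbf E\log\zeta,\qquad\zeta=\mathbf E\big[f(W_k|M,Q)\,\big|\,Q,Y_k\big].$$
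Here $\zeta$ is the density at zero of $W_k-W'$ given $(Q,Y_k)$.

Given $(Q,Y_k,Y')$, the difference $W_k-W'$ is Gaussian noise plus $K$ independent terms bounded by $2B$, one for each message. The standard deviation of a difference is at least the difference of the standard deviations. So these terms have total variance at least
$$\Delta=\sum_i\big(s_k(i)-\sqrt{Y'(i)}\big)_+^2.$$
By the Berry–Esseen theorem, their sum falls in any unit interval with probability $O((1+\Delta)^{-1/2})$. The conditional density of $W_k-W'$ obeys the same bound.

If $Y'$ had the prior law, $\Delta$ would be a sum of independent terms in $[0,B^2]$, with mean $d=\sum_i\mathbf E_A(s_k(i)-A)_+^2$. The Chernoff bound and the density bound on $Y'$ give
$$\Pr(\Delta<d/2\,|\,Q,Y_k)\le e^{\kappa_k-d/(8B^2)}.$$
Thus $\zeta=O((1+d)^{-1/2})$ if $d\ge16B^2\kappa_k$, and $\zeta=O(1)$ always. In both cases $\zeta=O\big(\sqrt{(1+\kappa_k)/(1+d)}\big)$.

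Finally, for $s\ge0$, both $v(s)$ and $(s-\mu(s))^2$ are at most $\mathbf E(s-A)_+^2$. Hence
$$s^2\le2\mu(s)^2+2(s-\mu(s))^2\le2\Gamma_K/K+2(1+\Gamma_K)\,\mathbf E(s-A)_+^2.$$
Summing over the nodes gives $1+\nu_k\le2(1+\Gamma_K)(1+d)$. So the $k$th term of the sum in (6) is at most
$$\tfrac12\log(1+\Gamma_K)+\tfrac12\mathbf E\log(1+\kappa_k)+O(1).$$
The result follows from (7) and the inequalities of Jensen and Fano. $\blacksquare$

Block Markov coding is suggested in [1] as a possible improvement on Shannon strategies. For bounded harvests with $q>0$, Theorem 4 shows that no code improves their sum rate by an amount that grows with $K$. For bounded harvests with a power law lower tail as in Example 2, full CSIT leaves the coefficient of $\log K$ unchanged.

## VI. Conclusions

For bufferless nodes with i.i.d. finite mean harvests and an uninformed decoder, the lower tail of the harvest decides how the sum capacity grows with the number of nodes. An atom at zero makes it bounded, and a lower tail of order $y^\alpha$ leaves the fraction $\alpha/(\alpha+1)$ of the usual growth. We also obtained a constant gap formula for on-off harvests, and the growth under full CSIT for bounded harvests with an atom at zero. Our results concern the sum rate with causal knowledge. We have not determined the full capacity region or the effect of noncausal knowledge.

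## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The lower bound follows from the Gaussian entropy bound and Jensen's inequality.

For the upper bound we use a theorem of Rio [11]. If $\xi_i$ are independent and centered with finite fourth moments, then $\sum\xi_i$ can be coupled with a centered Gaussian $Z$ of the same variance so that
$$\mathbf E\Big(\sum\xi_i-Z\Big)^2\le c\,\frac{\sum\mathbf E\xi_i^4}{\sum\mathbf E\xi_i^2}.$$
Given $U=u$, apply this to the centered inputs. The right side is at most $cb^2$. By convexity of relative entropy, the divergence of $\sum\xi_i+N$ from $Z+N$ is at most $cb^2/(2\sigma^2)$. This divergence equals $\frac12\log(2\pi ey)-h(W|U=u)$, where $y=\sigma^2+\sum\mathrm{Var}(X_i|U_i=u_i)$.

As a function of $U$, the variable $y$ has mean $\bar y=\sigma^2+V$ and variance at most $b^2\bar y$. Therefore
$$\mathbf E\log\frac{\bar y}y\le\mathbf E\Big[\frac{\bar y}y-1\Big]=\mathbf E\frac{(y-\bar y)^2}{y\bar y}\le\frac{b^2}{\sigma^2}.\qquad\blacksquare$$

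*Proof of Lemma 2.* We first show that an input system with $|X_i|\le b$ and $\Pr(X_i\ne0|U_i)\le r\le\frac12$ satisfies
$$I(U;W)\le c\big(r(1+b/\sigma)\big)^{1/3}.\tag{8}$$

Take $\sigma=1$. We may write $X_i=S_iT_i$, where $|T_i|\le b$ and $S_i$ is Bernoulli($r$) and independent of $(U_i,T_i)$. Then $I(U;W)\le I(T;W)$. Put $\nu=r\sum\mathbf ET_i^2$, which we may assume is positive.

Let $f_T$ be the density of $W$ given $T$. Put $f=\mathbf Ef_T$ and $\Delta(w)=\mathrm{Var}f_T(w)$. By Jensen's inequality, the bound $\log(1+x)\le3x^{1/3}$, and Hölder's inequality,
$$I(T;W)\le\int f\log\Big(1+\frac\Delta{f^2}\Big)\le3\int(f\Delta)^{1/3}\le3\Big[\Big(\int\sqrt f\Big)^2\int\Delta\Big]^{1/3}.\tag{9}$$
Since $\mathrm{Var}\,W\le1+\nu$, the Cauchy–Schwarz inequality with weight $1+(w-\mathbf EW)^2/(1+\nu)$ gives $(\int\sqrt f)^2\le2\pi\sqrt{1+\nu}$.

For real $\omega$ define
$$\phi_i=1-r+re^{\mathrm i\omega T_i},\qquad\psi_i=2r(1-r)\,\mathbf E(1-\cos\omega T_i)\le1,\qquad\psi=\sum_i\psi_i.$$
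Then $\mathbf E|\phi_i|^2=1-\psi_i$ and $\mathrm{Var}\,\phi_i\le\mathbf E|\phi_i-1|^2\le2r\psi_i$. By independence,
$$\mathrm{Var}\prod_i\phi_i\le\sum_i\mathrm{Var}\,\phi_i\prod_{l\ne i}\mathbf E|\phi_l|^2\le2r\psi e^{1-\psi}\le4re^{-\psi/2}.$$
Plancherel's theorem gives $\int\Delta\le r\int e^{-\psi/2-\omega^2}d\omega$.

We bound this integral by Esseen's method [13]. Let $\pi_T$ be the probability measure $rx^2\sum_i\Pr(T_i\in dx)/\nu$. Then $\psi\ge\nu\int x^{-2}(1-\cos\omega x)\,\pi_T(dx)$. By Jensen's inequality,
$$\int e^{-\psi/2-\omega^2}d\omega\le\sup_{0<x\le b}\int\exp\Big(-\frac{\nu(1-\cos\omega x)}{2x^2}\Big)e^{-\omega^2}d\omega.$$
The periodic factor has integral at most $c/\sqrt\nu$ over each period, because $1-\cos u\ge2u^2/\pi^2$ for $|u|\le\pi$. The maxima of $e^{-\omega^2}$ over the periods sum to at most $c(1+x)$. The whole integral is also at most $\sqrt\pi$. Hence $\int\Delta\le cr(1+b)/\sqrt{1+\nu}$, and (9) yields (8).

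Now assume the hypotheses of the lemma. For $j\ge1$ put $X_i^{(j)}=X_i1\{2^{j-1}B<|X_i|\le2^jB\}$. Split the noise into independent parts of variance $2^{-j}\sigma^2$, so that $W=\sum_jW^{(j)}$. Let $U_i^{(j)}=(U_i,X_i^{(1)},\dots,X_i^{(j-1)})$. As in (2),
$$I(U;W)\le\sum_jI(U^{(j)};W^{(j)}).$$
Given $U_i$, all earlier parts of $X_i$ vanish with probability at least $\frac34$. So Chebyshev's inequality gives
$$\Pr(X_i^{(j)}\ne0\,|\,U_i^{(j)})\le r_j:=8P/(4^jB^2)\le\tfrac12.$$
By (8), the $j$th term is at most $c\,2^{-j/6}\big(P/B^2+P/(B\sigma)\big)^{1/3}$. Summing over $j$ completes the proof. $\blacksquare$

## Appendix B: Proof of the converse in Theorem 2

Let $\sigma=1$ and $a\ge1$. All $O(\cdot)$ constants here depend only on $q$. In (1) we have $X_i=S_iT_i$, where $T_i=g_i(U_i,a^2)\in[-a,a]$ and the $S_i$ are Bernoulli($p$), all independent. We must bound $I(T;W)$.

The idea is to divide the amplitudes into two classes. For most amplitudes $\tau$, an observer who knows the other $T_l$ can tell whether $\tau$ was sent, and each node using such an amplitude costs about $H_q$. The remaining amplitudes play the role of popular differences in additive combinatorics. They form a small set, and they add little entropy to the output.

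**Preliminaries.** Let $N'\sim\mathcal N(0,a^2)$ be independent of everything else. If $Z$ is standard Gaussian noise plus an independent variable of finite variance, define
$$\Phi(Z)=h(Z)-h(Z+N')+L=L-I(N';Z+N').$$
Then $\Phi(N)=0$. By data processing, adding an independent variable to $Z$ cannot decrease $\Phi$. Conditional versions of $\Phi$ are defined by averaging.

For a set $J$ of nodes put
$$W_J=N+\sum_{i\in J}S_iT_i,\qquad D_J=\tfrac12\log\Big(1+a^{-2}\sum_{i\in J}\mathbf ET_i^2\Big).$$
Write $D$ for $D_J$ when $J$ contains all nodes. From the definition,
$$\Phi(W_J|T=t)=I(S_J;W_J|T=t)-I(S_J;W_J+N'|T=t).\tag{10}$$
Lemma 1, with noise variance $1+a^2$ and $b=a$, gives $h(W_J+N'|T)=L+D_J+O(1)$. Hence
$$h(W_J|T)=D_J+\Phi(W_J|T)+O(1).\tag{11}$$
Put $\gamma=\Phi(W|T)$. Then $0\le\gamma\le KH_q$, the upper bound by (10).

Let $(T',Z)$ be an independent copy of $(T,W)$. Let $f$ be the density of $Z$ given $T'$, and let $f_\tau=f(\cdot-\tau)$. With $S_0$ an independent Bernoulli($p$) variable, define
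$$\beta(\tau)=\mathbf E\int\sqrt{ff_\tau},\qquad\iota(\tau)=I(S_0;Z+S_0\tau|T').$$
Binary entropy at $x$ is at most $2\sqrt{x(1-x)}$. Relative entropy between densities $f_1,f_2$ is at least $\int(\sqrt{f_1}-\sqrt{f_2})^2$. These two facts give, respectively,
$$\iota(\tau)\ge H_q-\beta(\tau),\qquad\iota(\tau)\ge2pq(1-\beta(\tau)).\tag{12}$$
Adding an independent copy of $X_i$ to $W$ only degrades it, so
$$I(S_i;W\,|\,(T_l)_{l\ne i},T_i=\tau)\ge\iota(\tau).\tag{13}$$

Finally, set
$$\eta=\frac{H_q}{2(1+\gamma)},\qquad\mathcal A=\{\tau\in[-a,a]:\beta(\tau)\ge\eta\}.$$
This set contains $0$. Let $F$ be a maximal 1-separated subset of $\mathcal A$, and put $\ell=\log|F|$.

**Step 1: $\ell=O((1+\gamma)^3)$.** Let $\tau$ be uniform on $F$ and independent of the rest. The density of $N+\tau$ is $O(1/|F|)$, and $h(N+\tau+N')\le L+O(1)$. Thus $\Phi(N+\tau)\ge\ell-O(1)$. Since $h(Z+\tau+N'|T')\ge h(Z+N'|T')$,
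$$I(\tau;Z+\tau|T')\ge\Phi(Z+\tau|T')-\Phi(Z|T')\ge\ell-\gamma-O(1).$$

For an upper bound, fix $T'$ and let $\bar f$ be the average of $f_\tau$ over $F$. The mutual information is at most the average divergence of $f_\tau$ from $(f+\bar f)/2$. Split $f_\tau$ into $\min(f,f_\tau)$, which is at most $f$, and a remainder, which is at most $|F|\bar f$. By the log-sum inequality, the divergence is at most
$$\log2+\ell\Big(1-\int\min(f,f_\tau)\Big).$$
The Cauchy–Schwarz inequality gives $\int\min(f,f_\tau)\ge\frac12(\int\sqrt{ff_\tau})^2$. Averaging over $T'$,
$$I(\tau;Z+\tau|T')\le\log2+(1-\eta^2/2)\ell.$$
Hence $\eta^2\ell/2\le\gamma+O(1)$, as required.

**Step 2: the cost of amplitudes outside $\mathcal A$.** Put $\pi_i=\Pr(T_i\notin\mathcal A)$ and $m_0=\sum\pi_i$. Given $T=t$, let $J=\{i:t_i\notin\mathcal A\}$. By (10), the independence of the $S_i$, data processing and the Gaussian capacity bound,
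$$\Phi(W|T=t)\ge\Phi(W_J|T=t)\ge\sum_{i\in J}I(S_i;W|T=t)-\tfrac12\log(1+|J|).$$
Averaging and using (12) and (13),
$$\gamma\ge m_0(H_q-\eta)-\tfrac12\log(1+m_0).$$
As $\eta\le H_q/2$, this gives $m_0=O(1+\gamma)$, and so $m_0\eta=O(1)$. With $g(m)=mH_q-\frac12\log(1+m)$, there is therefore a constant $c_1=c_1(q)\ge0$ such that
$$g(m_0)\le\gamma+c_1.\tag{14}$$

**Step 3: $\sum_i\mathbf E[1-\beta(T_i)]=O(1+\gamma)$.** Divide the nodes into sets $J$ and $J^c$ whose sums of $\mathbf ET_i^2$ differ by at most $a^2$. Then $D_J$ and $D_{J^c}$ are both at least $D-\frac12\log2$. By (11) and $\Phi\ge0$,
$$\sum_{i\in J}I(S_i;W|T)\le I(S_J;W|T)=h(W|T)-h(W_{J^c}|T)\le\gamma+O(1).$$
The same holds for $J^c$. Now use (13) and the second bound in (12).

**Step 4: the output entropy when all inputs lie in $\mathcal A$.** Let $\Omega$ be the event that $X_i\in\mathcal A$ for all $i$. By convexity, $1-p\pi_i\ge q^{\pi_i}$, so
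$$\Pr(\Omega)=\prod_i(1-p\pi_i)\ge q^{m_0}.$$
Given $\Omega$, the inputs are independent. Let $\hat X_i$ be independent variables with these conditional laws. As $\beta(0)=1$, we have $\mathbf E[1-\beta(\hat X_i)]\le q^{-1}\mathbf E[1-\beta(T_i)]$.

We introduce a smoothing variable $\Xi=\Lambda+\tau_1+\dots+\tau_\nu$ with independent parts. Here $\Lambda$ has density $\frac12e^{-|z|}$, the $\tau_l$ are uniform on $F\cup(-F)$, and $\Pr(\nu=j)=2^{-j-1}$ for $j\ge0$.

The density $\rho$ of $\Xi$ satisfies $\rho(z)\ge\rho(z\pm\tau)/(4|F|)$ for $\tau\in F$, and $\log\rho$ is 1-Lipschitz. Every $x\in\mathcal A$ is within distance 1 of $F$. So a shift by $x$ multiplies $\rho$, and hence also $f*\rho$, by at most $e^{\ell+3}$ pointwise.

For $0\le u\le e^{\ell+3}$ we have
$$u\log u-u+1\le c(1+\ell)(\sqrt u-1)^2.$$
This is the standard comparison of relative entropy with Hellinger distance (cf. [15]). Convolution with $\rho$ does not increase Hellinger distance. So the divergence of $f_x*\rho$ from $f*\rho$, averaged over $T'$, is at most $c(1+\ell)(1-\beta(x))$. It follows that
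$$I(\hat X_i;Z+\Xi+\hat X_i|T')\le c(1+\ell)\,\mathbf E[1-\beta(\hat X_i)].$$
By submodularity of the entropy of independent sums [14],
$$h(W|\Omega)\le h\Big(Z+\Xi+\sum_i\hat X_i\,\Big|\,T'\Big)\le h(Z|T')+I(\Xi;\Xi+N)+\sum_iI(\hat X_i;Z+\Xi+\hat X_i|T').$$
Also $I(\Xi;\Xi+N)\le H(\nu,\tau_1,\dots,\tau_\nu)+I(\Lambda;\Lambda+N)=O(1+\ell)$. By (11) and Steps 1 and 3,
$$h(W|\Omega)\le D+O\big((1+\gamma)^4\big).\tag{15}$$

**Step 5: conclusion.** Let $m$ be the largest real number in $[m_0,K]$ with $g(m)\le\gamma+c_1$. It exists by (14). If $m<K$, then $g(m)=\gamma+c_1$ by continuity. If $m=K$, recall that $\gamma\le KH_q$. In both cases $\gamma\le mH_q$.

Put $\theta=q^m$. Then $\theta\le\Pr(\Omega)$ and $\theta(1+\gamma)^4=O(1)$. Using an independent coin, thin $\Omega$ to an event $\Omega'$ of probability $\theta$. If $\theta<1$, the variance of $W$ given the complement of $\Omega'$ is at most
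$$\frac{\mathrm{Var}\,W}{1-\theta}\le\frac{a^2e^{2D}}{1-\theta}.$$
Conditioning on the indicator of $\Omega'$ lowers $h(W)$ by at most $\log2$, and $(1-\theta)\log\frac1{1-\theta}$ is bounded. With (15) this gives
$$h(W)\le\theta\,h(W|\Omega)+(1-\theta)(L+D)+O(1)\le D+(1-q^m)L+O(1).$$
By (11), $h(W|T)=D+\gamma+O(1)\ge D+g(m)-O(1)$. Therefore
$$I(T;W)\le R(m)+O(1)\le R(\lceil m\rceil)+H_q+O(1).$$
Since $\lceil m\rceil\le K$, the converse follows. $\blacksquare$

## References

[1] R. Rajesh, P. K. Deekshith and V. Sharma, "Capacity of Gaussian MAC powered by energy harvesters without storage buffer," arXiv:1204.4905, 2012.

[2] R. Rajesh, P. K. Deekshith and V. Sharma, "Capacity of a Gaussian MAC with energy harvesting transmit nodes," *Proc. ITA Workshop*, 2012.

[3] C. E. Shannon, "Channels with side information at the transmitter," *IBM J. Res. Develop.*, vol. 2, 1958.

[4] S. A. Jafar, "Capacity with causal and noncausal side information: A unified view," *IEEE Trans. Inf. Theory*, vol. 52, 2006. Theorem numbering as in arXiv:cs/0511001.

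[5] A. Lapidoth and Y. Steinberg, "The multiple-access channel with causal side information: Common state," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[6] O. Ozel and S. Ulukus, "AWGN channel under time-varying amplitude constraints with causal information at the transmitter," arXiv:1112.0296, 2011.

[7] O. Ozel and S. Ulukus, "On the capacity region of the Gaussian MAC with batteryless energy harvesting transmitters," *Proc. IEEE GLOBECOM*, 2012.

[8] H. A. Inan, D. Shaviv and A. Özgür, "Capacity of the energy harvesting Gaussian MAC," arXiv:1608.05793, 2016.

[9] S. Shamai and T. L. Marzetta, "Multiuser capacity in block fading with no channel state information," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[10] G.-R. Lin and S. M. Moser, "The fading number of a multiple-access Rician fading channel," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[11] E. Rio, "Upper bounds for minimal distances in the central limit theorem," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 45, 2009.

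[12] A. R. Barron, "Entropy and the central limit theorem," *Ann. Probab.*, vol. 14, 1986.

[13] C. G. Esseen, "On the Kolmogorov–Rogozin inequality for the concentration function," *Z. Wahrsch. Verw. Gebiete*, vol. 5, 1966.

[14] M. Madiman, "On the entropy of sums," *Proc. IEEE Inf. Theory Workshop*, 2008.

[15] L. Birgé and P. Massart, "Minimum contrast estimators on sieves: Exponential bounds and rates of convergence," *Bernoulli*, vol. 4, 1998.
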